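# A Sublinear Exponent for Polygon Containment and Minimal Enclosure with Polynomially Bounded Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The *containment* problem asks for a nonoverlapping placement of $k$ simple polygons, with at most $m$ vertices each, in a polygonal container with $n$ vertices. Each polygon may be restricted to translations or allowed to rotate. Suppose that the coordinates are rational and that their numerators and denominators, as well as $m$ and $n$, are bounded by $U$. For every fixed $k\ge2$ we give a deterministic exact algorithm with running time

$$U^{O(k/\sqrt{\log k})},$$

times a very large constant that depends on $k$. When $U$ is polynomial in $mn$, the exponent of $mn$ is therefore $o(k)$. To our knowledge, every earlier exact algorithm has an exponent linear in $k$. The same bound holds for the minimum area enclosing rectangle, the smallest enclosing square, and the shortest enclosing strip.

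The algorithm builds on the recent refutation of the Exponential Time Hypothesis, and it has two new parts. First, any layout can be certified by $3k-2$ entries chosen from lists of polynomial size. Second, a tuple of list entries satisfying *any* fixed first-order formula over the reals can be found with an exponent that does not depend on the formula. We also prove a converse: up to constant factors, the exponent of containment lies between those of the decision and weighted counting problems for $\Theta(k)$ arbitrary Boolean constraints.

## 1 Introduction.

Parts cut from cloth, leather or sheet metal must first be laid out on the stock. *Containment* asks whether given parts fit into a given region. *Minimal enclosure* asks for the smallest region of a given kind that holds them. Both problems are NP-hard, so exact algorithms are meant for a small number $k$ of parts, and the main question is how the exponent of the running time grows with $k$.

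For translations, Milenkovic and Daniels [15] obtained the bound

$$O\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-5)!}\log kmn\right).$$

The set of solutions can have $\Omega((mn)^{2k})$ components [13], so for constant $k$ this is nearly optimal among algorithms that visit every component. They remark that finding one solution might be cheaper. They also expect the work of their practical algorithm to be governed mostly by the number of planar graphs on $k$ objects.

This paper shows that, for polynomially bounded coordinates, the exponent for finding one solution is not even proportional to $k$.

### 1.1 New Containment Algorithm.

The *pieces* $P_1,\dots,P_k$ are simple polygons, each marked as translating or rotating. The container $C$ is a bounded closed polygonal region, possibly with holes and several components. Coordinates are rational. The integer $U$ bounds $m$, $n$, and the absolute values of all numerators and denominators.

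For fixed $k$, we solve containment (Theorem 5.1) and three minimal enclosure problems (Theorem 5.2) exactly, in time $O(U^{ck/\sqrt{\log k}})$ for an absolute constant $c$. The algorithm has three steps.

**Certification**: replace the $\binom k2$ nonoverlap conditions by $2k-2$ conditions, one for each face of a planar triangulation.

**Subdivision**: cut each face condition, and the containment condition of each piece, into cells described by $O(\log U)$ bits.

**Evaluation**: choose one cell for each condition so that the chosen cells have a common solution.

Evaluation is an instance of a general result (Theorem 4.5). Given $K$ lists of $L$-bit integers and a fixed first-order formula over the reals, the tuples that satisfy the formula can be counted in time $2^{O(LK/\sqrt{\log K})}$. The formula affects only the constant factor in front.

Our algorithm is not combinatorial in the sense of [15], since its running time depends on the coordinates. Its constant factor also rules out practical use.

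### 1.2 Lower Bounds.

A *constraint system* with $s$ constraints of width $w$ consists of Boolean variables and $s$ tables, each a function of at most $w$ of the variables. Every variable occurs in some table. In the *decision* problem the entries are 0 or 1, and we ask for an assignment that makes every table 1. In the *weighted* problem the entries are integers modulo $2^{sw}$, and we compute the sum over all assignments of the product of the tables.

Let $\sigma(s)$ and $\sigma^\#(s)$ be the infima of the numbers $a$ such that these two problems can be solved, for fixed $s$, in time $O(2^{aw})$. Let $\kappa(k)$ be the infimum of the numbers $a$ such that containment with $k$ pieces can be decided in time $O(U^a)$. We show that for $s\ge 2$,

$$\sigma(s)\le 3\kappa(s+1)+1. \tag{1}$$

The proof combines two reductions.

**Result 1:** *For $w$ large in terms of $s$, the decision problem reduces to the following question. Given sets $R_1,\dots,R_s\subset(-1,1)$, each of at most $2^w$ rationals with denominators at most $s2^{2w+s^3}$, are there $r_i\in R_i$ with $\sum r_i=0$?*

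For each variable, list the constraints containing it in increasing order. For $i<j$, let $X_{ij}$ be the set of variables in whose list $j$ directly follows $i$. The sets with a given index $i$ have total size at most $2w$. By Bertrand's postulate we can choose distinct primes $p_{ij}$ with $2^{|X_{ij}|}<p_{ij}\le 2^{|X_{ij}|+s^2}$. For each assignment $\alpha$ that satisfies constraint $i$, put into $R_i$ the number

$$\frac1s\left(\sum_{j>i}\frac{\alpha[X_{ij}]}{p_{ij}}-\sum_{j<i}\frac{\alpha[X_{ji}]}{p_{ji}}\right),$$

where $\alpha[X]$ is the restriction of $\alpha$ to $X$, read as a binary integer.

Choosing $\alpha_1,\dots,\alpha_s$ gives the total $\frac1s\sum_{i<j}(\alpha_i[X_{ij}]-\alpha_j[X_{ij}])/p_{ij}$. Each numerator is smaller than $p_{ij}$ in absolute value. Clearing denominators and reducing modulo $p_{ij}$ shows that the total is zero exactly when every numerator is zero, that is, when the assignments agree.

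**Result 2:** *For nonempty finite sets $R_i\subset(-1,1)$ of rationals, this question reduces to containment with $s+1$ translating rectilinear pieces.*

Inequalities between vectors are meant coordinatewise. Put $o_1=(0,0)$ and $o_{i+1}=o_i+10s\,(i,\,s+2-i)$ for $1\le i\le s+1$. Let $B_i$ be the box with lower left corner $o_i$ and upper right corner $o_{i+1}+(3s,3s)$.

Set $P_{s+1}=B_{s+1}$. For $i\le s$, obtain $P_i$ from $B_i$ by removing the open quadrants $\{z: z>o_{i+1}+(r,-r)\}$ for all $r\in R_i$. This leaves a staircase at its upper right. The *chamber* $C_i$ is $B_i$ enlarged by $s$ on all four sides. The container is the union of the chambers, intersected with the bounding box of $\bigcup B_i$.

Suppose that the translates $P_i+t_i$ form a solution. The upper left and lower right corners of $B_i$ belong to $P_i$. If their translates lay in different chambers, then $B_i$ would have width or height at most $5s$. So $B_i+t_i$ lies in a single chamber $C_j$. Comparing widths gives $i\le j$, and comparing heights gives $j\le i$. Hence $t_i\in[-s,s]^2$. The bounding box forces $t_1\ge0$ and $t_{s+1}\le0$.

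Relative to $P_i$, the lower left corner of the next piece lies at $o_{i+1}+t_{i+1}-t_i$, which is interior to $B_i$. The two pieces are therefore nonoverlapping if and only if $t_{i+1}-t_i\ge(r_i,-r_i)$ for some $r_i\in R_i$. Summing gives $0\ge(\sum r_i,-\sum r_i)$, so $\sum r_i=0$.

Conversely, if $\sum r_i=0$, then $t_i=\sum_{j<i}(r_j,-r_j)$ is a solution, because nonconsecutive chambers are disjoint.

For large $w$, the two reductions take time $2^ww^{O(1)}$ and give $U\le2^{3w}$. This proves (1).

Splitting the clauses of a 3-CNF formula into $s$ equal groups gives a constraint system. By (1) and the sparsification lemma [9], any bound $\kappa(k)=o(k)$ therefore contradicts the Exponential Time Hypothesis (ETH). So our reliance on the refutation of ETH is not an accident of the method.

### 1.3 Notation and Definitions.

A *pose* $g\in\mathbb R^4$ maps $(x,y)$ to $(g^1x-g^2y+g^3,\ g^2x+g^1y+g^4)$. It is *allowed* for a rotating piece if $(g^1)^2+(g^2)^2=1$, and for a translating piece if $(g^1,g^2)=(1,0)$. A *configuration* is a list $g_1,\dots,g_k$ of allowed poses. It is *nonoverlapping* if the placed pieces $g_iP_i$ have disjoint interiors, and *valid* if they also lie in $C$. Flips and quarter turns can be handled by trying at most $8^k$ choices.

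Piece $P_i$ has $m_i$ vertices. We assume $U\ge k\ge2$, which affects only constant factors. Logarithms are binary.

A *formula* is a first-order formula over the reals whose atoms are sign conditions on integer polynomials. We use the following form of quantifier elimination [6, Chapters 13 and 14].

**(QE)** Suppose that the number of variables and the degrees are bounded by constants. A formula of length $N$ with $\tau$-bit coefficients can be converted, in time polynomial in $N$ and $\tau$, into an equivalent quantifier-free formula with bounded degrees and $O(\tau+\log N)$-bit coefficients. A satisfying point with algebraic coordinates, if one exists, can also be found in polynomial time.

### 1.4 Related Work.

Avnaim and Boissonnat [5] solve translational containment for small $k$. For general $k$, Milenkovic [13] and Milenkovic and Daniels [15] give the bound quoted above. They also give $O(m^{4k-4}\log m)$ for the minimum area rectangle enclosing $k$ nonconvex translating polygons. Milenkovic [14] treats rotations. When $k$ is part of the input, packing with rotations is $\exists\mathbb R$-complete [2]. Künnemann and Nusser [11] give conditional lower bounds for placing one polygon.

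Marx and Pilipczuk [12] select $k$ disjoint polygons from $N$ given ones in time $N^{O(\sqrt k)}$. This does not solve containment, because the exact position of one piece can depend on all the others. Result 2 exploits that dependence. Encoding consistency conditions in a sum, as in Result 1, is a familiar device; see for example [1].

ETH was refuted in preprints of OpenAI [16] and Anthropic [4]. Gaspers [7] extends the latter approach to constraint systems over commutative rings. We quote two of his statements in Section 4.1.

### 1.5 Contributions of New Algorithm.

The algorithms of [4, 7, 16] do not directly apply to containment. Testing whether $K$ chosen cells of $L$ bits each are compatible takes $\Lambda L$ bits of intermediate results, where $\Lambda$ grows much faster than $K$. Even for translations, the $2k$ coordinates of a vertex of the solution space can have length proportional to $k\log U$ each. Meanwhile the lists of cells are constraints of width $L$. The bound of [7] then gives an exponent of order $\Lambda/\sqrt{\log\Lambda}$, which is worse than trying all tuples.

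We separate the two scales. We spread the arithmetic over far more constraints than there are lists, and compress it while leaving its input bits unsummed. The lists are attached only when the arithmetic has become negligible. The compression step is that of [4, 7], adapted to unsummed bits. Using it to make the exponent independent of the formula is new, to our knowledge. So is the reduction of containment to linearly many lists.

Several classical ideas enter the proofs. The certificate is a form of the corridor decomposition of Kapoor, Maheshwari and Mitchell [10]. Subdivision uses linearization [3]. The arithmetic uses Toom's multiplication by interpolation [17] and Valiant's routing through intermediate nodes [18].

### 1.6 Outline.

Sections 2, 3 and 4 treat certification, subdivision and evaluation. Section 5 proves the running time and extends it to minimal enclosure.

## 2 Certification.

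The bound of Section 4 improves on exhaustive search by only a factor $\sqrt{\log K}$ in the exponent. We therefore cannot afford one condition for each pair of pieces. This section shows that linearly many conditions suffice, each involving at most three pieces.

### 2.1 Schemes.

Fix a triangle $\Delta$, with integer coordinates of size $O(kU)$, whose interior contains the square $[-3kU,3kU]^2$. Give it the index 0 and the identity pose, and put $m_0=3$. Number the vertices of $\Delta$ counterclockwise and those of each piece clockwise, starting from 0. Let $\partial_i$ be the placed boundary with this orientation, so that free space lies to its left.

Consider a set of *half-edges*, grouped into pairs $\{e,\bar e\}$ and also arranged into $k+1$ nonempty lists, numbered $0,\dots,k$. Write $e^+$ for the cyclic successor of $e$ in its list. The *faces* are the cycles of the permutation $e\mapsto\overline{e^+}$. A *scheme* is such a structure with $6k-6$ half-edges in which every face has length three. It has $2k-2$ faces, and the number of schemes depends only on $k$.

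An *anchoring* assigns to each half-edge $e$ of list $i$ an index $p_e\in\{0,\dots,m_i-1\}$, so that the indices are nondecreasing along each list. Given a configuration, let $v_e$ be vertex $p_e$ of $\partial_i$.

- The *door* $D_e$ is the directed segment from $v_e$ to $v_{\bar e}$.
- The *arc* $A_e$ follows $\partial_i$ from index $p_e$ to index $p_{e^+}$. If $e$ is last in its list, it runs to index $p_{e^+}+m_i$ instead, with vertices numbered modulo $m_i$.

Each face $F$ gives a closed polygonal curve

$$\gamma_F=\sum_{e\in F}(A_e+D_{e^+}).$$

The arcs of list $i$ add up to $\partial_i$, and $D_{\bar e}$ is the reverse of $D_e$. Hence

$$\sum_F\gamma_F=\sum_{i=0}^k\partial_i. \tag{2}$$

### 2.2 Face Conditions.

The *face condition* of $F$ has two parts.

1. For each $e\in F$, the numbers $p_e$ and $p_{e^+}$ are integers in the proper range, and $p_e\le p_{e^+}$ unless $e$ is last in its list.
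2. The curve $\gamma_F$ has nonnegative winding number about every point not on it.

The condition involves at most three poses and six indices, and so at most 18 real variables.

**Lemma 2.1** *A configuration whose pieces lie in $[-3kU,3kU]^2$ is nonoverlapping if and only if, for some scheme and some numbers $p_e$, all face conditions hold.*

**Proof:** Suppose that the face conditions hold. Then the $p_e$ form an anchoring. Take winding numbers in (2) about a point $z$ on none of the curves. This gives

$$1_\Delta(z)-\sum_{i=1}^k1_{g_iP_i}(z)\ge0.$$

Almost every point thus lies in at most one piece, so the interiors are disjoint.

For the converse, assume first that the closed pieces are pairwise disjoint. Triangulate the part of $\Delta$ outside the pieces, using exactly the existing vertices. Take the ends of the diagonals as half-edges. List them in the order in which they are met on a walk just to the left of $\partial_i$, beginning just before vertex 0. Anchor each half-edge at its vertex.

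Contracting each piece, and the exterior of $\Delta$, to a point gives a connected multigraph on the sphere. Its faces correspond to the triangles. Each face has length at most three, and its curve is the counterclockwise boundary of its triangle.

Now repeat the following step as long as possible: delete an edge that separates two different faces, one of which has length at most two. The graph stays connected. The merged face has length at most $3+2-2=3$. Its curve is the sum of the two old curves, so its winding numbers remain nonnegative.

When the process stops, a face of length at most two would have to consist of both sides of one edge. That edge would be the whole graph, which is impossible with $k+1\ge3$ vertices. So all faces have length three, and Euler's formula gives $3k-3$ edges. We have obtained a scheme whose face conditions hold.

If pieces touch, move every vertex a distance $\epsilon$ into its piece along the angle bisector. For small $\epsilon$ this gives simple polygons inside the interiors of the pieces, and the preceding argument applies to them. There are finitely many schemes and anchorings, so one choice works for a sequence $\epsilon\to0$. The winding number about a point not on the limit curve $\gamma_F$ is eventually constant along this sequence. The face conditions therefore hold in the limit. ■

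## 3 Subdivision.

The *piece condition* of $P_i$ says that $g_i$ is allowed and $g_iP_i\subseteq C$. By Lemma 2.1, containment is feasible exactly when, for some scheme, the

$$K=k+(2k-2)=3k-2$$

piece and face conditions have a common real solution. In such a solution every variable lies in $[-5kU,5kU]$, and we add these bounds to the conditions. Padding with zero coordinates, we regard each condition as a subset of $\mathbb R^{18}$. All constants in this section are absolute.

**Lemma 3.1** *Each condition is defined by a formula with a bounded number of variables, bounded degree and $O(\log U)$-bit coefficients. The formula can be constructed in time $U^{O(1)}$.*

**Proof:** A piece condition says that every point $z$ of $g_iP_i$ lies in $C$. Triangulate $P_i$ and $C$, and express membership in a triangle by three orientation tests.

A face condition is a disjunction over at most $U^6$ values of its indices. For fixed indices, $\gamma_F$ has $O(U)$ edges, whose endpoints are linear in the poses. Its winding number about $z$ is the number of upward crossings of a horizontal ray from $z$ minus the number of downward crossings, with edges taken half-open. Each crossing, and the statement that $z$ lies on a given edge, is expressed by a bounded number of sign conditions of degree at most two. Two counts can be compared by a Boolean formula of polynomial size. Finally, quantify over $z$.

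Every polynomial involves a bounded number of input coordinates, so clearing denominators gives $O(\log U)$-bit coefficients. ■

**Lemma 3.2** *There are a constant $d$ and a fixed formula $\mathrm{Cell}(x,a)$, with $x\in\mathbb R^{18}$ and $a\in\mathbb R^d$, with the following property. For each condition $S$ as in Lemma 3.1, one can compute in time $U^{O(1)}$ a list $T$ of vectors of $d$ nonnegative $O(\log U)$-bit integers such that*

$$S=\bigcup_{a\in T}\{x:\mathrm{Cell}(x,a)\}.$$

**Proof:** By (QE), $S$ is defined by a quantifier-free formula of length $U^{O(1)}$, with degrees at most some constant and $O(\log U)$-bit coefficients. Let $\mu(x)\in\mathbb R^r$ list all nonconstant monomials up to that degree. Each polynomial of the formula equals $\ell(\mu(x))$ for an affine function $\ell$. The set $\mu(S)$ lies in a cube $Q$ with integer corners of size $U^{O(1)}$.

Let $V$ be the set of points of $Q$ that are the unique solution of $r$ equations, chosen from the equations $\ell=0$ and those of the facets of $Q$. There are $U^{O(1)}$ such points. By Cramer's rule, their coordinates are ratios of $O(\log U)$-bit integers.

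Consider the tuples $(q_0,\dots,q_r)\in V^{r+1}$ on which no $\ell$ takes both a positive and a negative value. For such a tuple, each $\ell$ has one fixed sign on all convex combinations with strictly positive weights. Put the tuple into $T$ if these signs satisfy the quantifier-free formula. Store numerators and denominators, writing a signed integer as a difference of two nonnegative ones.

The formula $\mathrm{Cell}(x,a)$ says that $\mu(x)$ is a convex combination, with strictly positive weights, of the points stored in $a$. Every listed cell is then contained in $S$.

Conversely, let $x\in S$. Consider the polytope of points of $Q$ at which each $\ell$ either vanishes or has the same sign as at $\mu(x)$. It contains $\mu(x)$, and its vertices belong to $V$. By Carathéodory's theorem, $\mu(x)$ is a strictly positive convex combination of at most $r+1$ of these vertices. Repeating one of them if necessary gives a tuple in $T$. ■

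For a given scheme, let $\Phi(a_1,\dots,a_K)$ say that there are poses and numbers $p_e$ such that, for every $j$, the variables of condition $j$ lie in the cell $a_j$. This formula depends only on the scheme. All information about the polygons is now in the lists $T_1,\dots,T_K$.

## 4 Evaluation.

This section is independent of the geometry. Fix integers $K\ge2$ and $d,\beta\ge1$, and an arbitrary formula $\Phi(a_1,\dots,a_K;\theta)$. Each $a_j$ is a vector of $d$ variables, and $\theta$ is a vector of *parameters* of fixed length.

The input consists of lists $T_j\subseteq\{0,\dots,2^L-1\}^d$ and of nonnegative integer parameters with at most $\beta L$ bits. We wish to count the tuples in $T_1\times\dots\times T_K$ that satisfy $\Phi$.

### 4.1 Networks.

We use two results of Gaspers, who credits the idea of the second to [4].

**Fact 4.1** [7, Theorem 27] *Over any commutative ring, consider a constraint system whose constraints have width at most $w$ and total width $t$. The sum over all assignments of the product of the tables can be computed with $2^{O(t/\sqrt{\log(2+t/w)})}$ operations.*

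Padding all widths to exactly $w$ gives $\sigma^\#(s)=O(s/\sqrt{\log s})$ for $s\ge2$.

**Fact 4.2** [7, Lemma 8] *For strings $x,y,u,v\in\{0,1\}^\lambda$, the function $\chi=[x=v][y=u]$ equals $\chi_{\rm row}+\chi_{\rm col}$, where*

- *$\chi_{\rm row}$ is a sum of at most $12^{\lambda/2}$ products of the form $\varphi(x,y)\psi(u,v)$;*
- *$\chi_{\rm col}$ is a sum of at most $12^{\lambda/2}$ products of the form $\varphi(x,u)\psi(y,v)$.*

*All these functions are integer-valued and can be tabulated in time $2^{O(\lambda)}$.*

A *network* has $G$ nodes. Node $u$ owns a string $x_u$ of *open* bits, and every two nodes $u,v$ share a string $y_{uv}=y_{vu}$ of $\lambda$ bits. Each node has a table $f_u$ with entries in a commutative ring. The *value* of the network is the following function of the open bits:

$$x\mapsto\sum_y\prod_u f_u\bigl(x_u,(y_{uv})_{v\ne u}\bigr).$$

Its *load* is $G^2\lambda$. A shorter shared string can be padded to $\lambda$ bits without changing the value, by forcing the extra bits to be zero.

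### 4.2 Spreading the Arithmetic.

The point of the next lemma is that the load does not grow with $G$.

**Lemma 4.3** *There is a constant $\Lambda\ge1$, depending only on $\Phi$ and $\beta$, with the following property. For every $G\ge2$, every sufficiently large $L$ and every $\theta$, the indicator function of $\Phi$ is the value of a network with $G$ nodes and $\lambda=\lfloor\Lambda L/G^2\rfloor$. Its open bits are the bits of $a_1,\dots,a_K$, and each node owns at most $\lceil L/G\rceil$ bits of each of these $Kd$ integers. Each table entry is computable in time polynomial in $L$.*

**Proof:** In this proof, $O(\cdot)$ hides constants depending on $\Phi$ and $\beta$, while $O_G(1)$ may also depend on $G$. By quantifier elimination, $\Phi$ is a Boolean combination of sign conditions on finitely many fixed polynomials.

We describe a protocol by which $G$ parties, numbered from 0, evaluate $\Phi$. The order and lengths of its messages are fixed in advance. The bits of each integer are dealt evenly to the parties, and all parties know $\theta$.

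Put $b=\lceil\beta L/G\rceil$. Write each argument $z_t$ of $\Phi$ as $Z_t(2^b)$, where $Z_t$ is a polynomial of degree less than $G$ with $b$-bit coefficients. The parties first exchange bits so that party $j$ knows the $j$th coefficient of each $Z_t$. Each party sends and receives $O(b)$ bits.

**I. Linear maps.** Suppose that each party holds $O(1)$ integers of $O(b)+O_G(1)$ bits. Suppose also that each party wants $O(1)$ linear combinations of all these integers, with fixed integer coefficients of size $O_G(1)$.

Each party writes each of its integers with $G$ signed digits in a common base that is a power of two, and sends the $l$th digit to party $l$. Party $l$ forms every wanted combination of the $l$th digits and sends it to the party that wants it. That party reassembles the result. Every message has $O(b/G)+O_G(1)$ bits, so each party sends and receives $O(b)+O_G(1)$ bits.

**II. Products.** Let $p$ be one of the polynomials of $\Phi$, of degree at most $\delta$, where $\delta\ge1$. The polynomial $q(X)=p(Z_1(X),Z_2(X),\dots)$ has degree less than $\delta G$.

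By I, party $u$ obtains $Z_t(\xi)$ for all $t$ and all integers $\xi$ with $\delta u\le\xi<\delta(u+1)$. It computes the values $q(\xi)$, which have $O(b)+O_G(1)$ bits. Up to a fixed denominator, interpolation is an integer linear map. So by I again, party $u$ obtains the coefficients $q_j$ of $q$ for $\delta u\le j<\delta(u+1)$.

**III. Signs.** The value of $p$ is $q(2^b)=\sum_uQ_u2^{\delta bu}$, where party $u$ knows $Q_u=\sum_{j<\delta}q_{\delta u+j}2^{bj}$. Starting with $c_0=0$, party $u$ writes

$$Q_u+c_u=c_{u+1}2^{\delta b}+r_u,\qquad 0\le r_u<2^{\delta b}.$$

It passes on the carry $c_{u+1}$, which has $O(b)+O_G(1)$ bits. It also passes on one bit telling whether any remainder so far is nonzero. The final carry and this bit determine the sign of $p$. After doing this for every $p$, the last party knows whether $\Phi$ holds.

**IV. Routing.** There are $O_G(1)$ messages, and each party sends and receives $O(b)+O_G(1)$ bits in all. Cut every message into $G$ equal parts and relay the $l$th part through party $l$. Any two parties now exchange

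$$O(b/G)+O_G(1)=O(L/G^2)+O_G(1)$$

bits. For large $L$ this is at most $\lfloor\Lambda L/G^2\rfloor$, with $\Lambda$ independent of $G$.

Let $y_{uv}$ record the bits exchanged by $u$ and $v$. Set $f_u=1$ if the bits sent by $u$ are those prescribed by its input and by the bits it received earlier, and set $f_u=0$ otherwise. For the last party, require also that it accepts. Each input has exactly one transcript that follows the protocol, so the value of the network is the indicator function of $\Phi$. ■

### 4.3 Compression.

The next lemma is the step of [4] and [7, Section 3], with open bits carried along. We use groups of equal size so that the open bits stay evenly distributed.

**Lemma 4.4** *There is an absolute constant $h_0\geq 10$ such that the following holds for $h\ge h_0$ and $\lambda\ge200$. The value of a network with $h^4$ nodes and $\lambda$-bit shared strings is the sum of the values of at most $2^{h^8}$ networks with $h$ nodes and shared strings of $\lfloor0.98h^6\lambda\rfloor$ bits. In particular, the load is multiplied by at most $0.98$.*

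*Each new node owns the open bits of exactly $h^3$ old nodes. If no new node owns more than $\omega$ open bits, the new networks can be computed with $2^{O(h^7\lambda+\omega)}$ ring operations, times a constant depending on $h$.*

**Proof:** Arrange the nodes in an $h^2\times h^2$ grid. Two rows and two columns determine a *rectangle*, and there are at most $h^8/4$ rectangles. Two nodes in different rows and different columns form a diagonal of exactly one rectangle.

Give the two ends of each diagonal separate copies of their shared string. For each rectangle, multiply by the function $\chi$ of Fact 4.2, with $x,y$ the copies in its upper row and $u,v$ those in its lower row. This leaves the value unchanged. Expanding every $\chi$ as $\chi_{\rm row}+\chi_{\rm col}$ gives at most $2^{h^8}$ terms.

Fix a term. By symmetry, assume that at least half of the rectangles carry $\chi_{\rm row}$. Write the factor of each rectangle as a sum, over a *label*, of a function of its upper copies times a function of its lower copies. For $\chi_{\rm row}$ the label needs at most $\lceil\frac\lambda2\log12\rceil\le1.8\lambda$ bits. For $\chi_{\rm col}$ we use the pair $(x,y)$ itself, which has $2\lambda$ bits.

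Merge each row into one node by multiplying its factors and summing over the strings that occur only in that row. Two different rows $i,i'$ now share $h^2$ old strings and $\binom{h^2}2$ labels. Write the number of bits they share as $\eta_{ii'}h^4\lambda$, and put $\eta_{ii}=0$. Then $0\le\eta_{ii'}\le1$. Labels have at most $1.9\lambda$ bits on average, so the mean of $\eta$ over all $h^4$ ordered pairs of rows is at most

$$\frac{h^6\lambda+2\cdot(h^8/4)\cdot1.9\lambda}{h^8\lambda}=0.95+h^{-2}\le0.96.$$

Partition the rows at random into $h$ groups of $h$ rows. Consider a fixed function from the rows to $[0,1]$. By Hoeffding's inequality for sampling without replacement [8], its average over a given group exceeds its mean by more than $0.01$ with probability at most $e^{-h/5000}$.

Apply this to the $h^2$ functions $i\mapsto\eta_{ii'}$ and to the function $i'\mapsto\bar\eta_{i'}=h^{-2}\sum_i\eta_{ii'}$. For $h\ge h_0$ we have $h(h^2+1)e^{-h/5000}<1$, so some partition obeys all these bounds. We find one by exhaustive search. For any two groups $A$ and $B$, the average of $\eta$ on $A\times B$ is then at most

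$$\frac1h\sum_{i'\in B}(\bar\eta_{i'}+0.01)\le0.98.$$

Merging each group therefore leaves at most $0.98h^6\lambda$ bits shared by any two nodes.

A new node involves its open bits and $O(h^7\lambda)$ bits of old strings, copies and labels. Enumerating these bits computes its table. ■

### 4.4 Attaching the Lists.

**Theorem 4.5** *There is an absolute constant $c$ with the following property. For fixed $K\geq2$, $d$, $\beta$ and $\Phi$, counting the tuples in $T_1\times\dots\times T_K$ that satisfy $\Phi$ reduces, in time $O(2^{cdL})$, to $O(1)$ weighted constraint systems with $2\max(K,h_0)$ constraints of width $3dL$. Consequently the tuples can be counted, and one can be found if any exists, in time*

$$O\bigl(2^{cdLK/\sqrt{\log K}}\bigr).$$

*The hidden constants depend on $\Phi$ and $\beta$, but $c$ does not.*

**Proof:** Adding lists with one entry, we may assume $K\ge h_0$. We may also assume that $L$ exceeds any constant depending on $\Phi$ and $\beta$. We compute modulo $2^{6KdL}$, which is larger than the answer.

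Take $\Lambda$ from Lemma 4.3. Choose $J$ with $0.98^J\Lambda\le1$, and put $G_j=K^{4^j}$ for $0\le j\le J$. These numbers do not depend on $L$.

Apply Lemma 4.3 with $G=G_J$. Then apply Lemma 4.4 repeatedly, passing from $G_{j+1}=G_j^4$ nodes to $G_j$ nodes. For large $L$, the shared strings have at least 200 bits throughout. The total number of networks is independent of $L$.

A network with $G_j$ nodes has load at most

$$0.98^{J-j}\Lambda L\le0.98^{-j}L\le2^jL.$$

Each of its nodes owns at most

$$(G_J/G_j)\,Kd\,\lceil L/G_J\rceil\le2dL$$

open bits.

Since $G_j\ge2^{j+1}$, every node of the first network shares at most $L$ bits. In the step that produces $G_j$ nodes, the quantity $h^7\lambda$ of Lemma 4.4 is the old load divided by $G_j$, which is also at most $L$. All tables are therefore computed in time $O(2^{cdL})$, with $c$ absolute.

We have now written the indicator function of $\Phi$ as a sum of $O(1)$ networks. Each has $K$ nodes and load at most $L$, so each node depends on at most $2dL+L\le3dL$ bits.

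To each network add $K$ constraints, the indicator functions of $T_1,\dots,T_K$, and sum over the open bits as well. The result is a weighted constraint system with $2K$ constraints of width $3dL$. The values of these systems add up to the required count.

Fact 4.1 gives the time bound. To find a tuple, fix its $KdL$ bits one at a time, shrinking the lists so that the count stays positive. The extra factor $O(L)$ is absorbed by increasing $c$. ■

## 5 Running Time, Generalization, and Conclusion.

### 5.1 Running Time of Containment.

**Theorem 5.1** *There is an absolute constant $c$ such that the following holds for every fixed $k\ge2$. Consider $k$ simple polygons, each translating or rotating, and a polygonal container, with rational coordinates. Let $U$ bound the vertex counts and the absolute values of the numerators and denominators. Then containment can be decided, and a valid configuration found if one exists, deterministically in time*

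$$O\bigl(U^{ck/\sqrt{\log k}}\bigr),$$

*where the hidden constant depends on $k$. Moreover, for $k\ge3$,*

$$\tfrac13\bigl(\sigma(k-1)-1\bigr)\ \le\ \kappa(k)\ \le\ c\,\sigma^\#(ck)+c. \tag{3}$$

**Proof:** Try every scheme. Lemmas 3.1 and 3.2 produce $K=3k-2$ lists in time $O(U^{O(1)})$, with $d$ an absolute constant and $L=O(\log U)$. By Lemma 2.1, containment is feasible if and only if, for some scheme, some tuple satisfies the formula $\Phi$ of Section 3.

Theorem 4.5 finds such a tuple within the stated time. The chosen cells form a system of fixed size with $O(\log U)$-bit coefficients. By (QE), a solution with algebraic coordinates can be found in time polynomial in $\log U$.

The reduction in Theorem 4.5 gives the upper bound in (3). The lower bound is (1). ■

### 5.2 Generalizing to Minimal Enclosures.

**Theorem 5.2** *Under the same assumptions on the pieces, and within the same time bound, one can compute exactly each of the following, together with an optimal configuration:*

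1. *the minimum area axis-parallel enclosing rectangle;*
2. *the smallest axis-parallel enclosing square;*
3. *the shortest enclosing strip of given height $H_0>0$, if one exists, where the numerator and denominator of $H_0$ are at most $U$.*

**Proof:** Introduce variables $W$ and $H$. In each piece condition, replace $C$ by $[0,W]\times[0,H]$. Add $W=H$ for the square, or $H=H_0$ for the strip. In all three cases we minimize $WH$.

Each piece has diameter less than $3U$. A gap in the projection of a layout onto an axis can be closed by sliding the pieces beyond it. So we may require $0\le W,H\le3kU$. The set of valid layouts is then compact, and the minimum is attained if this set is nonempty. Sections 2 and 3 apply as before.

For a scheme and a tuple $a$ of list entries, let $Y(a)$ be the set of common solutions of its cells. If $WH$ attains a minimum on $Y(a)$, call that minimum the *value* of $a$. Every point of $Y(a)$ is a valid layout, and an optimal layout lies in some $Y(a)$. The optimum is therefore the least value of any tuple.

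The statement that $a$ has value $v$ is a fixed formula in $a$ and $v$. Eliminate its quantifiers and substitute $a$. The result holds for at most one $v$. That $v$ must be a root of one of the resulting nonzero polynomials, since otherwise the formula would hold on an interval. So every value is a root of a nonzero integer polynomial of degree $O(1)$ with $O(\log U)$-bit coefficients, the constants depending on $k$. By the root separation bound [6, Chapter 10], distinct values differ by at least $U^{-\beta'}$, where $\beta'$ depends only on $k$.

Apply Theorem 4.5 to the formula saying that $a$ has a value and that this value is at most $\theta_1/\theta_2$. Bisection confines the optimum to an interval shorter than $U^{-\beta'}$ in $O(\log U)$ steps. The thresholds have $O(\log U)$ bits, with a constant depending on $k$. They enter as parameters, so this constant does not affect the exponent.

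A tuple whose value is at most the upper end of the final interval is optimal. Minimizing over $Y(a)$ by (QE) gives the enclosure and the configuration. ■

### 5.3 Conclusion.

For fixed $k$ and polynomially bounded coordinates, one layout can be found with an exponent that is a vanishing fraction of the $2k$ needed to list all components of the solution space. Rotations and exact minimization do not change the order of our bound. Inequality (3) ties further progress to general constraint systems. A better exponent for weighted systems improves containment, and a better exponent for containment improves the decision problem for those systems.

Two questions remain. The first is whether a sublinear exponent is possible for long coordinates, with only polynomial dependence on their bit length. By Result 2, this would solve $s$-SUM on lists of $m$ arbitrary integers in time $m^{o(s)}$, times a polynomial in the bit length. To our knowledge that problem is open. The second is whether the certificate of Section 2, which needs only linearly many conditions and involves no large constants, can speed up practical branching algorithms such as that of [15].

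## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proceedings of the European Symposium on Algorithms*, 2014.

[2] M. Abrahamsen, T. Miltzow, and N. Seiferth. Framework for $\exists\mathbb R$-completeness of two-dimensional packing problems. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 2020.

[3] P. K. Agarwal and J. Matoušek. On range searching with semialgebraic sets. *Discrete & Computational Geometry*, 11:393–418, 1994.

[4] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, 2026.

[5] F. Avnaim and J.-D. Boissonnat. Simultaneous containment of several polygons. In *Proceedings of the 3rd ACM Symposium on Computational Geometry*, 1987.

[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

[7] S. Gaspers. A refutation of #ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

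[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

[10] S. Kapoor, S. N. Maheshwari, and J. S. B. Mitchell. An efficient algorithm for Euclidean shortest paths among polygonal obstacles in the plane. *Discrete & Computational Geometry*, 18:377–383, 1997.

[11] M. Künnemann and A. Nusser. Polygon placement revisited: (degree of freedom + 1)-SUM hardness and an improvement via offline dynamic rectangle union. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2022.

[12] D. Marx and M. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *Proceedings of the European Symposium on Algorithms*, 2015.

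[13] V. J. Milenkovic. Translational polygon containment and minimal enclosure using linear programming based restriction. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, 1996.

[14] V. J. Milenkovic. Rotational polygon containment and minimum enclosure using only robust 2D constructions. *Computational Geometry*, 13:3–19, 1999.

[15] V. J. Milenkovic and K. Daniels. Translational polygon containment and minimal enclosure using geometric algorithms and mathematical programming. Technical Report TR-25-95, Harvard University, 1995.

[16] OpenAI. The Exponential Time Hypothesis is false. Preprint, 2026.

[17] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady*, 1963.

[18] L. G. Valiant. A scheme for fast parallel communication. *SIAM Journal on Computing*, 11:350–361, 1982.
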